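# Near-Optimality of the Greedy Bound for Minimum Set Cover and Minimum Partial Cover under the Strongish Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slavík proved that if $k$ sets, and no fewer, cover a base set of size $m$, then the greedy algorithm uses at most $(k-\frac12)\ln(m/k)+k$ sets. We show that efficient algorithms can improve very little on either factor of the main term. We assume the Strongish Planted Clique Hypothesis, which says that a planted clique of polynomial size cannot be detected in time $n^{o(\log n)}$. Under this hypothesis, for every $\delta>0$,

(a) no algorithm running in time $f(k)$ times a polynomial can lower the coefficient $k-\frac12$ to $k-k^{\delta}$, for complete or for partial covers;

(b) no such algorithm approximates maximum $k$-coverage within $1-1/e+k^{\delta-1}$, whereas the greedy algorithm achieves $1-1/e+\Theta(1/k)$;

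(c) no polynomial time algorithm approximates minimum set cover within $\ln m-(3+\delta)\ln\ln m$, whereas the greedy algorithm achieves $\ln m-\ln\ln m+O(1)$.

**Keywords:** Set Cover, Greedy Algorithm, Hardness of Approximation, Parameterized Complexity, Planted Clique.

# 1 Introduction

An instance of *minimum set cover* consists of $N$ subsets of a base set of size $m$, and the task is to cover the base set with as few of them as possible. In *minimum partial cover* only $\lceil pm\rceil$ elements have to be covered, where $0<p\le1$. Slavík [16] showed that the greedy algorithm satisfies

$$c_{greedy}\le\Big(c_{min}-\frac12\Big)\ln\frac{\lceil pm\rceil}{c_{min}}+c_{min},\tag{1}$$

where $c_{min}$ is the optimum. This improves the harmonic bound in two places. The coefficient of the logarithm drops by $1/2$, which matters when the optimum is small. The argument of the logarithm is divided by $c_{min}$, which matters when the optimum is large. For $p=1$ the two improvements together give

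$$\frac{c_{greedy}}{c_{min}}\le\ln m-\ln\ln m+O(1).\tag{2}$$

We ask whether any efficient algorithm can do substantially better than (1).

When the optimum is unrestricted, the ratio $(1-\varepsilon)\ln m$ is NP-hard to achieve, by work of Feige [4], Moshkovitz [13], and Dinur and Steurer [3]. Feige also excluded $\ln m-C(\ln\ln m)^2$, for some constant $C$, under a stronger assumption. Harris [6] improved this to $\ln m-C\ln\ln m$ under the Exponential Time Hypothesis. A refutation of that hypothesis has since been announced (see the discussion in [10]), and we do not use it.

Much less is known when $c_{min}\le k$ and $k$ is small. One can guess $j$ sets of an optimal cover and finish greedily. This lowers the coefficient of $\ln m$ to $k-j-\frac12$ and multiplies the running time by $N^j$. The lower bounds of Karthik, Laekhanukit and Manurangsi [7] and of Lin [8] exclude only ratios that are small powers of the logarithm. Recently Guruswami and Ren [5] and Lin and Zheng [10] reached ratios of order $\log N/\log\log N$ for fixed-parameter algorithms, assuming $W[1]\ne FPT$. These results leave room for a fixed-parameter algorithm with sublogarithmic ratio, a possibility raised in [9, Question 2]. In particular, they say nothing about the coefficient in (1).

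In *maximum $k$-coverage*, one chooses $k$ sets so as to cover as many elements as possible. Fixed-parameter algorithms with ratio $1-1/e+\varepsilon$, for constant $\varepsilon$, were excluded under the gap version of the Exponential Time Hypothesis [2], [11]. For general submodular functions given by an oracle, Nemhauser and Wolsey [14] showed that guessing followed by the greedy algorithm is best possible.

### Our Results

All three theorems assume the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein and Schramm [12]. It is an average-case assumption, and it is stronger than $W[1]\neq FPT$.

In Section 3 we prove that no fixed-parameter algorithm can guarantee a cover of size

$$(k-k^{\delta})\ln m,\tag{3}$$

for any $\delta>0$. Thus the best fixed-parameter ratio is $(1-k^{-1+o(1)})\ln m$. The greedy algorithm has the right order, the right leading constant, and the right exponent in the second term. Guessing achieves (3) in time $N^{O(k^\delta)}$ times a polynomial, and we show that the exponent of the running time must indeed grow like a power of $k$. The same reduction handles partial covers and maximum $k$-coverage.

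In Section 4 we let $k$ grow with $m$ and prove that no polynomial time algorithm has ratio

$$\ln m-(3+\varepsilon)\ln\ln m.\tag{4}$$

Hence the second term in (2) has the right order as well.

The main work is in Section 2, which uses no hypothesis. We construct a random set system whose optimum may be $k$, yet in the negative case any $b$ sets miss a random element with probability at least $e^{-b/(k-k^\delta)}$. This must hold for $b$ as large as $k\ln m$, which no function of $k$ bounds. We begin with a very inefficient system and repeatedly apply an operation called the *lift*. After a constant number of preliminary rounds, each lift multiplies $k$ by a large factor and divides the relative error by almost the same factor.

Several ingredients are borrowed. Letting a shared value select one of many sets is the idea behind Feige's partition systems [4]. Our starting system is a sparse variant of the construction in [5] and [10], where the elements are certificates that no solution is present. Graphs of polynomials serve as a design, as in Nisan and Wigderson [15]. Lemma 4 uses the randomized graph product [1] and follows its analysis in [12]. The new step is the iterated lift and its analysis in Lemma 3.

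## Preliminaries

Throughout, $\log$ has base 2, $f$ denotes an arbitrary computable function, and algorithms may be randomized with success probability $3/4$. An algorithm is *fixed-parameter* if its running time is $f(k)(m+N)^{O(1)}$.

**Definition 1** *Fix a rational $0<p\le1$. A $p$-cover is a collection of sets covering at least $\lceil pm\rceil$ elements. An algorithm for minimum partial cover* saves $s(k)$ *if the following holds for all sufficiently large $k$. Given $k$ and an instance that has a $p$-cover with $k$ sets, it returns a $p$-cover with at most*

$$(k-s(k))\ln\lceil pm\rceil+f(k)$$

*sets.*

By (1), the greedy algorithm saves $1/2$. By guessing, any constant can be saved in polynomial time.

Planted Clique

**Instance:** A graph $G$ on $n$ vertices, drawn either from $G(n,\frac12)$ (the *null case*) or from $G(n,\frac12)$ with a clique added on $\lceil n^\tau\rceil$ random vertices (the *planted case*).

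**Question:** Which case holds?

**Strongish Planted Clique Hypothesis (SPCH)** [12] *There is a constant $0<\tau<1/2$ such that no algorithm running in time $n^{o(\log n)}$ answers correctly with probability at least $2/3$ in each case.*

We fix such a $\tau$, and implied constants may depend on it. We use only that the clique has at least $n^\tau$ vertices, so in the reduction $\tau$ may be replaced by a smaller positive rational.

## 2 Covering Schemes

The construction has two parameters: an integer $r\ge4$ and a power of two $t\ge32r$. Set

$$B=t^4,\qquad D=t^5,\qquad k_0=\binom{2D+2}{2},\qquad k=k_0B^{r(r+30)},\qquad\Delta=t^{130r}.\tag{5}$$

Since $k_0\le t^{11}$ and $r\ge 4$, we have

$$t^{4r^2}\le k\le t^{35r^2}\qquad\text{and}\qquad\Delta\le k/2.\tag{6}$$

Let $H$ be a graph whose vertices are colored by the $B^2$ points of the plane $\mathbf F_B\times\mathbf F_B$, with adjacent vertices having different colors.

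**Definition 2** *A* full clique *of $H$ is a clique with one vertex of every color. The graph $H$ is* $h$-sparse *if every set of at most $h$ vertices can be ordered so that each of its vertices has at most $D$ earlier neighbors in the set.*

It is convenient to describe a set system by saying which sets contain a random element.

**Definition 3** *A* scheme *consists of a finite set of labels and a random subset $Z$ of the labels. For a family $F$ of labels, put*

$$\pi(F)=\Pr[Z\cap F\ne\emptyset],\qquad g(F)=-\ln(1-\pi(F)).$$

*The family $F$ is a* cover *if $\pi(F)=1$, and it is* small *if $|F|\le h/B$. The scheme has* type $(\alpha,\beta,\gamma)$ *if every small $F$ satisfies, with $y=\alpha|F|$,*

$$\pi(F)\le y,\tag{7}$$

$$\pi(F)+\tfrac14\pi(F)^2\le(1+\beta)y,\tag{8}$$

$$g(F)\le(1+\gamma)y.\tag{9}$$

The parameters $\beta$ and $\gamma$ may always be increased. Our goal is (9) with a very small $\gamma$. It says that no small family covers much faster than independent sets of density $\alpha$ would. Inequality (8) is needed for the induction, and says that the sets cannot be nearly disjoint unless there are very few of them.

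The starting scheme has almost the right $\alpha$ and a very large $\gamma$.

**Lemma 1** *One can associate with $H$ a scheme, whose labels are edges of $H$, with the following properties. If $H$ has a full clique, the scheme has a cover of size $k_0$. If $H$ is $h$-sparse, the scheme has type $\big((1+1/k)/k_0,\ 1/4,\ t^{14}\big)$.*

**Proof:** Fix a set $\Gamma$ of $2D+2$ colors. The labels are the edges with both colors in $\Gamma$. With probability $1-1/(k_0k)$, let $Z$ consist of all edges between a uniformly random pair of colors of $\Gamma$. Otherwise, give every vertex a list of $D$ independent uniform colors from $\Gamma$, and let $Z$ consist of the labels in which neither end lists the color of the other.

A full clique contains $k_0$ labels. In the first case one of them lies in $Z$. In the second case the lists exclude at most $(2D+2)D<k_0$ of them. So these labels form a cover.

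Each label lies in $Z$ with probability at most $(1+1/k)/k_0$. This gives (7), and (8) follows because $\pi(F)\le1$.

Now let $H$ be $h$-sparse and let $F$ be small and nonempty. Order the ends of its edges as in Definition 2, and assign each edge to its later end. Every vertex receives at most $D$ edges, so by prescribing one list entry for each edge we can force $Z\cap F=\emptyset$. Hence

$$g(F)\le\ln(k_0k)+|F|\ln(2D+2)\le3|F|\ln k.$$

Since $3k_0\ln k\le t^{11}\cdot105r^2\ln t\le t^{14}$, inequality (9) follows. $\square$

### The Lift

A *curve* is the graph of a polynomial of degree less than $r$ over $\mathbf F_B$. There are $B^r$ curves, each with $B$ points. Two curves share fewer than $r$ points, and $M=B^{r-1}$ curves pass through every point. A *copy* of a curve $C$ is a clique of $H$ with $B$ vertices whose colors are the points of $C$.

The *lift* of a scheme has as labels all pairs $(W,z)$, where $W$ is a copy of some curve and $z$ is a label of the old scheme. Its random set $Z$ is generated as follows, all choices being independent.

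**Step 1.** Choose a uniformly random color $P$.

**Step 2.** For each vertex $v$ of color $P$, choose a uniformly random curve $C_v$ through $P$.

**Step 3.** For each copy $W$, draw a sample $Z_W$ from the old scheme.

**Step 4.** Put $(W,z)$ in $Z$ if $W$ contains a vertex $v$ of color $P$, $W$ is a copy of $C_v$, and $z\in Z_W$.

Suppose that $H$ has a full clique and that the old scheme has a cover $F$. The clique contains one copy of every curve. Whatever happens in Steps 1 and 2, one of these copies meets the first two conditions of Step 4. Pairing these copies with $F$ therefore gives a cover of the lift, of size $B^r|F|$.

In a sparse graph, copies of many curves can still share a vertex. The next lemma limits this sharing. Put

$$\omega=1-\frac1t,\qquad\rho=\frac{2t^2}{M}=2t^{6-4r}.$$

Note that $\omega\ge3/4$ and $\rho\le1/t\le1/128$.

**Lemma 2** *Let $H$ be $h$-sparse, and consider at most $h/B$ copies. Each of them can be declared to* own *exactly $\omega B$ of its vertices, in such a way that for every vertex $v$, at most $\rho M$ curves have a copy that owns $v$.*

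**Proof:** Order the vertices of the copies as in Definition 2. Let each copy own all its vertices except the first $t^3$.

Fix $v$, and let $\Psi$ be the set of colors of its earlier neighbors, so that $|\Psi|\le t^5$. If a copy of $C$ owns $v$, then $|C\cap\Psi|\ge t^3$. If this held for $2t^2$ curves, we would get

$$|\Psi|\ge2t^2\cdot t^3-\binom{2t^2}{2}r\ge2t^5-2t^4r>t^5,$$

a contradiction. $\square$

The following lemma, proved in the Appendix, is the heart of the paper.

**Lemma 3** *Let $H$ be $h$-sparse, and let a scheme have type $(\alpha,\beta,\gamma)$. Then its lift has type $(\alpha/B^r,\ 4\rho\beta,\ \gamma')$, where*

*(i) $\gamma'=4\gamma/t$ if $\gamma\ge1$;*

*(ii) $\gamma'=16\rho\gamma$ if $0<\gamma\le1/8$ and $\beta\le4\rho\gamma$.*

**Note:** Jensen's inequality alone would give $\gamma'=\gamma$. To profit from the error $\gamma$, however, a family must put many labels on the same copy $W$; this is where (8) enters. We can then look for uncovered elements by making the curve of $W$ slightly less likely at the vertices that $W$ owns. A relative change of order $\gamma$ cancels the profit. At any vertex only a $\rho$-fraction of the curves are treated in this way, so the other curves become more likely by a factor of only $1+O(\rho\gamma)$.

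**Proposition 1** *Lift the scheme of Lemma 1 exactly $r+30$ times. The resulting scheme has at most $|V(H)|^{9rB}$ labels, and*

*(i) if $H$ has a full clique, it has a cover of size $k$;*

*(ii) if $H$ is $h$-sparse, every small family $F$ satisfies*

$$\Pr[Z\cap F=\emptyset]\ge\exp\Big(-\frac{|F|}{k-\Delta}\Big).\tag{10}$$

**Proof:** A label is described by $2+(r+30)B\le9rB$ vertices. Part (i) follows from Lemma 1 and the remark after Step 4.

For (ii), start with $\beta=1/4$ and $\gamma=t^{14}$. Since $4/t\le t^{-1/2}$, Lemma 3(i) gives $\gamma=1$ after 28 lifts. After 30 lifts we may take $\gamma=1/8$ and $\beta=(4\rho)^{30}/4\le4\rho\gamma$.

The hypotheses of Lemma 3(ii) now hold, and its conclusion preserves them. After the remaining $r$ lifts we have $\alpha=(1+1/k)/k$ and

$$\gamma=\tfrac18(16\rho)^r\le\tfrac18t^{7r-4r^2}.$$

By (5), $k\gamma+1\le t^{127r+11}\le\Delta$. Therefore

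$$g(F)\le\frac{(1+\gamma)(1+1/k)}{k}\,|F|\le\frac{|F|}{k-k\gamma-1}\le\frac{|F|}{k-\Delta}.\qquad\square$$

## 3 Covers with a Small Optimum

We first turn an instance $G$ of Planted Clique into a colored graph. From now on, $r$ and $t$ may depend on $n$, subject to $k\le\log^4n$. In Lemma 4 and Proposition 2, the terms $o(1)$ are uniform over all such choices. Put

$$\ell=\Big\lceil\frac{80\log n}{\tau^2D}\Big\rceil,\qquad h=\log^8n,\qquad m=n^{9rB\ell}.$$

By (6), $t\le(\log n)^{1/16}$. It follows that $\ell\ge(\log n)^{2/3}$ and

$$\ln m=\Theta\Big(\frac rt\log^2n\Big).\tag{11}$$

The next lemma is proved in the Appendix.

**Lemma 4** *For large $n$, a randomized algorithm running in time $n^{O(\ell)}$ transforms $G$ into a colored graph $H$ with at most $n^\ell$ vertices. With probability $1-o(1)$, the graph $H$ has a full clique in the planted case and is $h$-sparse in the null case.*

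Sampling from the scheme now produces an ordinary set system.

**Proposition 2** *A randomized algorithm running in time $m^{O(1)}$ transforms $G$ into a system of at most $m$ subsets of a base set of size $m$, such that the following hold with probability $1-o(1)$.*

*(i) In the planted case, $k$ of the sets cover the base set.*

*(ii) In the null case, for every integer $0\le b\le k\ln m$, any $b$ of the sets leave more than*

$$\mu_b-2\sqrt{k\mu_b}\,\ln m\tag{12}$$

*elements uncovered, where $\mu_b=me^{-b/(k-\Delta)}$.*

**Proof:** Construct $H$ by Lemma 4 and the scheme by Proposition 1. There are at most $m$ labels, and Steps 1–4 produce a sample in time $m^{O(1)}$. Draw independent samples $Z_1,\ldots,Z_m$. For each label $z$, form the set $S_z=\{i\mid z\in Z_i\}$. Part (i) is immediate.

For (ii), let $H$ be $h$-sparse. By (11), $Bk\ln m\le h$ for large $n$, so all the families in question are small. By (10), the number of elements missed by a fixed family of $b$ sets dominates a binomial variable with mean $\mu_b$. The Chernoff bound shows that this number is at most (12) with probability at most $\exp(-2k\ln^2m)$. There are at most $2\exp(k\ln^2m)$ families, so the union bound finishes the proof. $\square$

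We can now prove the main result. Minimum set cover is the case $p=1$.

**Theorem 1** *Assume SPCH, and fix a rational $0<p\le1$.*

*(i) For every $0<\delta<1$ there is an $\varepsilon>0$ such that no algorithm for minimum partial cover with running time $f(k)(m+N)^{O(k^\varepsilon)}$ saves $k^\delta$.*

*(ii) No fixed-parameter algorithm for minimum partial cover saves $\exp\big(66\sqrt{\ln k\,\ln\ln k}\,\big)$.*

**Proof:** Suppose that such an algorithm exists. Let $s(k)$ be its saving and let $E(k)\ge1$ be the exponent of its running time. We first describe a sequence of parameters, with $t\to\infty$, along which

$$s(k)\ge2\Delta\qquad\text{and}\qquad E(k)\,r/t\to0.\tag{13}$$

For (i), fix $r=\lceil33/\delta\rceil$ and $\varepsilon=1/(70r^2)$. By (6), $k^\delta\ge t^{132r}\ge2\Delta$ and $k^\varepsilon\le\sqrt t$, which gives (13).

For (ii), let $r$ run through the large powers of two and put $t=32r^2$. Then $\ln k\ge4r^2\ln t\ge t$, so $\ln t\le\ln\ln k$. Hence

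$$\ln(2\Delta)\le132\,r\ln t\le66\sqrt{\ln k\,\ln t}\le66\sqrt{\ln k\,\ln\ln k}.$$

Here $E(k)$ is constant, so (13) holds again.

Given a graph on $n$ vertices, we choose a member of this sequence with $k\le\log\log n$ and $f(k)\le\log\log n$. Since $f$ is computable, this can be done in time $O(n)$ in such a way that $t\to\infty$ as $n\to\infty$.

Apply Proposition 2. Enlarge the base set to $m'=\lfloor m/p\rfloor$ elements, so that $\lceil pm'\rceil=m$, and add all singletons to the system. Run the supposed algorithm for its allotted time. Answer "planted" exactly when it returns a $p$-cover with at most $(k-\Delta-1)\ln m$ sets. By (11) and (13), the total time is $m^{O(E(k))}=n^{o(\log n)}$.

In the planted case, with probability $3/4-o(1)$ the algorithm returns a $p$-cover of size at most

$$(k-2\Delta)\ln m+f(k)\le(k-\Delta-1)\ln m,$$

and our answer is correct.

In the null case, every $b\le(k-\Delta-1)\ln m$ has $\mu_b\ge m^{1/k}$. Since $k\le\log\log m$, the quantity (12) then exceeds $k\ln m$ for large $n$. So with probability $1-o(1)$, any such number of original sets leaves more than $k\ln m$ of the original $m$ elements uncovered. At most $k\ln m$ singletons cannot make up the difference, so there is no $p$-cover of the required size. Our answer is again correct, contrary to SPCH. $\square$

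Proposition 2 controls every stage of the covering process. Taking $b=k$ gives the following.

**Theorem 2** *Assume SPCH, and let $0<\delta<1$. No fixed-parameter algorithm approximates maximum $k$-coverage within $1-1/e+k^{\delta-1}$ for all large $k$, even on instances in which $k$ sets cover the whole base set.*

**Proof:** Choose the parameters as for Theorem 1(i), so that $2\Delta\le k^\delta$, and apply Proposition 2. In the planted case, $k$ sets cover everything. In the null case, (12) shows that any $k$ sets cover a fraction of at most

$$1-e^{-k/(k-\Delta)}+\frac{2\sqrt k\ln m}{\sqrt m}\le1-\frac1e+\frac{2\Delta}{ek}+o\Big(\frac1k\Big)<1-\frac1e+k^{\delta-1}.$$

An algorithm as in the statement would thus tell the two cases apart in time $n^{o(\log n)}$. $\square$

## 4 Covers with an Unrestricted Optimum

The ratio allowed by (1) is largest when $c_{min}$ is of order $\ln m$. Our instances remain hard when $k$ is slightly larger than this, and there the relative error $\Delta/k$ costs only an additive constant in the ratio.

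**Theorem 3** *Assume SPCH, and let $\varepsilon>0$. No polynomial time algorithm approximates minimum set cover within $\ln m-(3+\varepsilon)\ln\ln m$ for all large $m$.*

**Proof:** Choose a rational $0<\delta<1/4$ with $1/(1-2\delta)<1+\varepsilon$, and fix $r=\lceil33/\delta\rceil$. Then $t\le\Delta\le k^\delta$. Implied constants in this proof may depend on $r$.

Given $n$, let $t$ be the least admissible power of two for which $k^{1-\delta}\ge\log^2n$. Doubling $t$ multiplies $k$ by a bounded factor, so $k^{1-\delta}=\Theta(\log^2n)$. In particular $t\to\infty$, and $k\le\log^4n$ for large $n$.

By (11), $\ln m=\Theta(k^{1-\delta}/t)$. For large $n$ this gives

$$\frac{\Delta}{k}\ln m\le1\qquad\text{and}\qquad\ln k\le\frac{\ln\ln m}{1-2\delta}+O(1).$$

Apply Proposition 2, and answer "null" at once if the sets do not cover the base set. In the planted case, $c_{min}\le k$. In the null case, (12) shows that $b\le k\ln m$ sets cannot form a cover as long as $\mu_b\ge4k\ln^2m$. Hence

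$$\frac{c_{min}}{k}>\Big(1-\frac\Delta k\Big)\ln\frac{m}{4k\ln^2m}\ge\ln m-\Big(2+\frac1{1-2\delta}\Big)\ln\ln m-O(1).$$

For large $n$ the right side exceeds $\ln m-(3+\varepsilon)\ln\ln m$. An algorithm with this ratio would therefore tell the two cases apart in time $m^{O(1)}=n^{o(\log n)}$. $\square$

**Note:** Two gaps remain. We do not know whether a fixed-parameter algorithm can save some unbounded function of $k$; under SPCH, Theorem 1 confines any such function to the subpolynomial range. For polynomial time algorithms, (2) and Theorem 3 leave the best coefficient of $\ln\ln m$ undetermined between 1 and 3.

# Appendix

**Proof**[Lemma 3]: Let $F$ be a small family of labels of the lift. For a copy $W$, let $F_W=\{z\mid(W,z)\in F\}$. This is a small family of the old scheme, and we write

$$\pi_W=\pi(F_W),\qquad g_W=g(F_W),\qquad y_W=\alpha|F_W|,\qquad y=B^{-r}\sum_Wy_W.$$

Thus $y=(\alpha/B^r)|F|$, and every $g_W$ is finite by (9). We consider only the copies with $F_W\ne\emptyset$, and apply Lemma 2 to them.

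Let $V_P$ be the set of vertices of color $P$. A given copy owns a vertex of the random color $P$ with probability $\omega/B$. Since $BM=B^r$, any numbers $x_W$ satisfy

$$\mathbf E_P\Big[\frac1M\sum_{v\in V_P}\ \sum_{W\text{ owns }v}x_W\Big]=\omega B^{-r}\sum_Wx_W.\tag{14}$$

If the inner sum runs instead over the copies that contain $v$ without owning it, the same identity holds with $1-\omega$ in place of $\omega$.

Say that $F$ is *hit at* $v\in V_P$ if $Z$ contains a label $(W,z)\in F$ with $v\in W$. The hit is *owned* if $W$ owns $v$. Each copy has at most one vertex in $V_P$. So, given $P$, the hits at different vertices are independent.

We shall use the estimate

$$-\ln(1-a)\le a+a^2\qquad\text{for }0\le a\le1/2.\tag{15}$$

*Inequality (7).* By the union bound, $\pi(F)\le B^{-r}\sum_W\pi_W\le y$.

*Inequality (8).* Let $\psi(a)=a+\rho a^2$. For $a,b\in[0,1]$ we have

$$\psi(a+b-ab)\le a+b-ab+\rho(a+b)^2\le\psi(a)+\psi(b),\tag{16}$$

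because $2\rho\le1$. Moreover, (7) and (8) for the old scheme give

$$\psi(\pi_W)=(1-4\rho)\pi_W+4\rho\big(\pi_W+\tfrac14\pi_W^2\big)\le(1+4\rho\beta)y_W.\tag{17}$$

Fix $P$ and $v\in V_P$. For a curve $C$ through $P$, let $a_C=1-\prod(1-\pi_W)$, where the product is over the copies of $C$ that own $v$. The probability of an owned hit at $v$ is $o_v=\frac1M\sum_Ca_C$.

At most $\rho M$ terms of this sum are nonzero. Hence $o_v\le\rho$, and the Cauchy–Schwarz inequality gives $o_v^2\le\frac\rho M\sum_Ca_C^2$. By (15), (16) and (17),

$$-\ln(1-o_v)\le\frac1M\sum_C\psi(a_C)\le\frac{1+4\rho\beta}{M}\sum_{W\text{ owns }v}y_W.$$

Put $x=(1+4\rho\beta)y$. Sum over $v$, and then apply Jensen's inequality in $P$ together with (14). This shows that with probability at least $e^{-\omega x}$ there is no owned hit. By the union bound, the probability of a hit that is not owned is at most $(1-\omega)x$. Consequently

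$$\pi(F)\le(1-\omega)x+1-e^{-\omega x}\le\frac x4+1-e^{-3x/4}\le x\,\frac{32+3x}{32+12x}.$$

The second step holds because the expression is nonincreasing in $\omega$. The third uses $1-e^{-a}\le2a/(2+a)$ for $a\ge0$.

If $x\le4/3$, it follows that

$$\tfrac14\pi(F)^2\le\frac{x^2(32+3x)}{4(32+12x)}\le\frac{9x^2}{32+12x}\le x-\pi(F).$$

If $x>4/3$, then $\pi(F)+\frac14\pi(F)^2\le5/4<x$. So (8) holds for the lift with parameter $4\rho\beta$.

*Inequality (9).* For $0<\theta\le\infty$, define

$$T_\theta(a)=\int_0^ae^{-\min(\xi,\theta)}\,d\xi.$$

This function is concave and vanishes at $0$. It is therefore subadditive, and $T_\theta(a)/a$ is nonincreasing.

Fix $P$ and $v\in V_P$. For a curve $C$ through $P$, let $A_C$ be the sum of $g_W$ over the copies of $C$ that own $v$. Let $A'_C$ be the same sum over the copies of $C$ that contain $v$ without owning it. The probability that $F$ is not hit at $v$ is

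$$q_v=\frac1M\sum_Ce^{-A_C-A'_C}.$$

Set $\theta_C=\min(A_C,\theta)$ and $S=\sum_Ce^{-\theta_C}$. At most $\rho M$ of the $\theta_C$ are nonzero, so

$$S\ge M\big(1-\rho\min(\theta,1)\big).$$

Apply Jensen's inequality with the weights $e^{-\theta_C}/S$, and then use $\ln(M/S)\le(M-S)/S$. We obtain

$$\begin{aligned}-\ln q_v&\le\ln\frac MS+\frac1S\sum_Ce^{-\theta_C}(A_C-\theta_C+A'_C)\\&\le\frac1S\sum_C\Big(1-e^{-\theta_C}+e^{-\theta_C}(A_C-\theta_C)+A'_C\Big)\\&=\frac1S\sum_C\big(T_\theta(A_C)+A'_C\big).\end{aligned}$$

By independence and Jensen's inequality, $g(F)\le\mathbf E_P\sum_{v\in V_P}(-\ln q_v)$. The subadditivity of $T_\theta$ and both forms of (14) now give

$$g(F)\le\frac{B^{-r}}{1-\rho\min(\theta,1)}\sum_WR_W,\qquad\text{where }R_W=\omega T_\theta(g_W)+(1-\omega)g_W.\tag{18}$$

For part (i), take $\theta=\infty$. Then $T_\theta(g_W)=\pi_W\le y_W$, so $R_W\le(1+\gamma/t)y_W$. Since $\rho\le1/t$ and $\gamma\ge1$, inequality (18) yields

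$$g(F)\le\frac{1+\gamma/t}{1-\rho}\,y\le\Big(1+\frac{4\gamma}t\Big)y.$$

For part (ii), take $\theta=4\gamma\le1/2$. We claim that $R_W\le(1+\beta)y_W$ for every $W$.

If $g_W\le\theta$, then $T_\theta(g_W)=\pi_W\le1/2$. By (15) and (8),

$$R_W=\pi_W+(1-\omega)(g_W-\pi_W)\le\pi_W+\tfrac14\pi_W^2\le(1+\beta)y_W.$$

If $g_W>\theta$, then

$$\frac{T_\theta(g_W)}{g_W}\le\frac{1-e^{-\theta}}{\theta}\le1-\frac\theta3.$$

Using $\omega\ge3/4$ and (9), we get $R_W\le(1-\gamma)g_W\le(1-\gamma^2)y_W$. This proves the claim.

Finally, (18) and the assumption $\beta\le4\rho\gamma$ give

$$g(F)\le\frac{1+4\rho\gamma}{1-4\rho\gamma}\,y\le(1+16\rho\gamma)y.\qquad\square$$

**Proof**[Lemma 4]: For each of the $B^2\le\log n$ colors, draw $L=\lceil n^{(1-\tau/2)\ell}\rceil$ independent uniform $\ell$-tuples of vertices of $G$. These tuples are the vertices of $H$, and there are $B^2L\le n^\ell$ of them for large $n$. Join two tuples of different colors if their entries together form a clique of $G$.

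In the planted case, a tuple lies inside the planted clique with probability at least $n^{-(1-\tau)\ell}$. The probability that some color has no such tuple is at most $B^2\exp(-n^{\tau\ell/2})=o(1)$. One such tuple of each color gives a full clique.

Consider the null case. We first show that, with probability $1-o(1)$, any $j\le h$ tuples have at least $\tau\ell j/4$ distinct entries in total. Fix $j$ tuples and expose their $\ell j$ entries one at a time. Each entry repeats an earlier one with conditional probability at most $\ell h/n$. Failure requires at least $(1-\tau/4)\ell j$ repetitions. So the probability that some set of $j$ tuples fails is at most

$$(B^2L)^j\,2^{\ell j}\Big(\frac{\ell h}n\Big)^{(1-\tau/4)\ell j}\le\Big(2B^2\big(2\ell h\,n^{-\tau/4}\big)^{\ell}\Big)^j.$$

The sum of these bounds over $j\ge1$ is $o(1)$.

Fix tuples with this property. They are independent of $G$. Put $\ell'=\lfloor\tau\ell/4\rfloor$, and let $X$ be a set of $j\le h$ tuples. By Hall's theorem we can select $\ell'$ distinct entries from each tuple of $X$ so that the selected sets are disjoint. Any $i$ prescribed edges of $H$ inside $X$ then require $i\ell'^2$ distinct edges of $G$.

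Since $\ell\ge(\log n)^{2/3}$, we have $\ell'^2-2\log h\ge\tau^2\ell^2/20$ for large $n$. The probability that $X$ spans at least $Dj/2$ edges is therefore at most

$$\big(h^2\,2^{-\ell'^2}\big)^{Dj/2}\le2^{-\tau^2\ell^2Dj/40}\le n^{-2\ell j},$$

where the last step uses the choice of $\ell$.

There are at most $n^{\ell j}$ sets $X$ of size $j$. Hence, with probability $1-o(1)$, every nonempty set $X$ of at most $h$ vertices spans fewer than $D|X|/2$ edges, and so contains a vertex with fewer than $D$ neighbors in $X$. Placing this vertex last and repeating the argument on the rest gives the order required by Definition 2. $\square$
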